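# A Short Proof of Non-convergence for the L-Curve Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogel proved that the L-curve method for Tikhonov regularization fails to converge in mean square when a rough solution is observed through $n$ measurements with white noise of fixed variance. The corner in his theorem is the point of maximum curvature on the expected L-curve. A short proof is given here, based on one inequality for the angle through which the tangent turns. It requires neither a limiting curve nor an explicit formula for the curvature. Of the five original assumptions only two are used: convergence of the discretized norms, and roughness. Under these two assumptions and Gaussian noise, the same argument shows that the corner of the L-curve computed from the data fails with probability one.

## 1. Introduction

A regularized solution of an ill-posed equation $Af=z$ is only as good as its regularization parameter $\alpha$. The L-curve method [3, 4] selects $\alpha$ from a logarithmic plot of the solution norm against the residual norm, by locating the point of maximum curvature. For deterministic noise, Hanke [2] constructed an example in which the selected parameter vanishes too quickly for convergence. Vogel [7] worked instead with the statistical model of Wahba [9],

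$$z_n=A_nf^*+\sigma\epsilon_n\in R^n, \tag{1.1}$$

where $\epsilon_n$ is white noise, $\sigma>0$ is fixed, and $n\to\infty$. He formed the L-curve from the expected squared norms and showed, under five assumptions, that its corner does not give convergence in mean square. Related results for this model were obtained earlier for other selection rules; see [9], and [8, Chapter 7] for a later account of the subject.

The proof in [7] has two parts. The first uses an explicit formula to show that the curvature tends to zero along any convergent choice of parameters. The second finds a fixed parameter at which the curvature stays positive. For this, one assumes that the L-curves converge, together with a derivative, to a limiting curve. One then determines the asymptotics of that curve at both ends, argues from its shape that it has a point of positive curvature, and transfers the conclusion back to finite $n$.

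We replace the second part, and the curvature formula, by an estimate at fixed $n$. At a convergent parameter the tangent is nearly vertical, while at $\alpha=1$ it is tilted by a definite angle. The arc between these two points has bounded length, so the maximum curvature cannot be small. Assumptions 2, 3 and 5 of [7] are never invoked.

Several ingredients are not new. The mechanism of the first part, that roughness makes the derivative of the squared solution norm blow up, is Vogel's, and we retain it along with his lower bound (3.5). The slope of the L-curve was used to study its convexity by Regińska [6] and in [7]. Kindermann and Raik [5] express the curvature through a variable which equals $\cot\theta$ in our notation. That the turning angle is the integral of the curvature is classical. Our contribution is the inequality of Lemma 2 and its use in place of the limiting curve.

Section 2 introduces the operators and the two assumptions. Section 3 collects the estimates for the regularized solutions, and Section 4 completes the proof of Vogel's theorem. Section 5, which is not needed for that proof, treats the curve computed from Gaussian data. Each result is stated directly after the argument that proves it.

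## 2. Semi-discrete Operators

Let $A:\mathcal H\to\mathcal Z$ be a compact, injective operator between infinite-dimensional Hilbert spaces. Denote the eigenvalues of $A^*A$ by $\lambda_1\ge\lambda_2\ge\dots>0$, with orthonormal eigenvectors $v_j$. Let $A_n$ be a bounded linear map of $\mathcal H$ onto $R^n$, which carries the Euclidean norm $\|\cdot\|_n$. Write $\{u_{jn},s_{jn},v_{jn}\}_{j=1}^n$ for its singular system, with $s_{1n}\ge\dots\ge s_{nn}>0$. For the exact solution $f^*\in\mathcal H$, set

$$\lambda_{jn}=s_{jn}^2/n,\qquad \hat f_{jn}=\langle f^*,v_{jn}\rangle .$$

The following are Assumptions 1 and 4 of [7]. The second is the meaning of "rough".

**Assumption A.** For every $f\in\mathcal H$, $\ \|A_nf\|_n^2/n\to\|Af\|^2$ as $n\to\infty$.

**Assumption B.** There is a constant $c_0>0$ such that $\hat f_{jn}^2\ge c_0\lambda_{jn}$ for all $n$ and all $j\le n$.

Assumption B gives

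$$0<\lambda_{1n}\le\|f^*\|^2/c_0 . \tag{2.1}$$

On the span of $v_1,\dots,v_j$, the quadratic forms in Assumption A converge uniformly over unit vectors, because the dimension is finite. The limit is at least $\lambda_j$ there. By the Courant–Fischer max-min principle,

$$\liminf_{n\to\infty}\lambda_{jn}\ge\lambda_j>0\quad\text{for each fixed } j. \tag{2.2}$$

## 3. Data Model and Solution Error

In (1.1), let the components of $\epsilon_n$ be uncorrelated, with mean zero and variance one. For $\alpha>0$, the Tikhonov solution minimizes $\frac1n\|A_nf-z_n\|_n^2+\alpha\|f\|^2$ and is given by

$$f_{\alpha,n}=\sum_{j=1}^n\phi_{jn}\frac{\hat z_{jn}}{s_{jn}}v_{jn},\qquad \phi_{jn}=\frac{\lambda_{jn}}{\lambda_{jn}+\alpha},\qquad \hat z_{jn}=z_n^Tu_{jn}. \tag{3.1}$$

With $\mathcal E$ denoting expectation, put

$$w_{jn}=\tfrac1n\mathcal E[\hat z_{jn}^2]=\lambda_{jn}\hat f_{jn}^2+\sigma^2/n\ \ge\ c_0\lambda_{jn}^2. \tag{3.2}$$

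The two quantities to be plotted are

$$
\begin{aligned}
S_n(\alpha)&=\mathcal E\|f_{\alpha,n}\|^2=\sum_{j=1}^n\frac{\lambda_{jn}w_{jn}}{(\lambda_{jn}+\alpha)^2},\\
R_n(\alpha)&=\tfrac1n\mathcal E\|A_nf_{\alpha,n}-z_n\|_n^2=\sum_{j=1}^n\frac{\alpha^2w_{jn}}{(\lambda_{jn}+\alpha)^2}.
\end{aligned}\tag{3.3}
$$

Differentiating in $\alpha$ and using (3.2),

$$R_n'=-\alpha S_n'>0, \tag{3.4}$$

$$-S_n'=2\sum_{j=1}^n\frac{\lambda_{jn}w_{jn}}{(\lambda_{jn}+\alpha)^3}\ \ge\ 2c_0\sum_{j=1}^n\phi_{jn}^3 . \tag{3.5}$$

In particular, the ratio $Q_n=S_n/R_n$ is a decreasing function of $\alpha$.

At a fixed parameter $b>0$ we have $S_n(b)\ge c_0\lambda_{1n}^3/(\lambda_{1n}+b)^2$ and $R_n(b)\le\sum_jw_{jn}=\|A_nf^*\|_n^2/n+\sigma^2$. Therefore (2.2) and Assumption A give

$$\liminf_{n\to\infty}Q_n(b)>0. \tag{3.6}$$

Now take deterministic parameters $\alpha(n)>0$ and define the error

$$e_n=\left(\mathcal E\|f_{\alpha(n),n}-f^*\|^2\right)^{1/2}.$$

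The choice $\alpha(n)$ is called *convergent* if $e_n\to0$. Suppose that $e_n\to0$ along some subsequence. For the rest of this section, take limits along it and evaluate everything at $\alpha=\alpha(n)$.

The residual equals $A_n(f_{\alpha,n}-f^*)-\sigma\epsilon_n$, so the triangle inequality in mean square gives

$$\left|\sqrt{S_n}-\|f^*\|\right|\le e_n,\qquad \left|\sqrt{R_n}-\sigma\right|\le\sqrt{\lambda_{1n}}\,e_n . \tag{3.7}$$

By (2.1), $S_n\to\|f^*\|^2>0$ and $R_n\to\sigma^2$.

The component of $f_{\alpha,n}-f^*$ along $v_{jn}$ has mean $(\phi_{jn}-1)\hat f_{jn}$, so

$$e_n^2\ge c_0\lambda_{jn}(1-\phi_{jn})^2 . \tag{3.8}$$

By (2.2), $\phi_{jn}\to1$ for every fixed $j$. The sum in (3.5) therefore tends to infinity, and $\alpha(n)=\lambda_{1n}(1/\phi_{1n}-1)\to0$ by (2.1). This proves

**Lemma 1.** Let Assumptions A and B hold. Along any subsequence on which $e_n\to0$,

$$\alpha(n)\to0,\qquad Q_n(\alpha(n))\to\frac{\|f^*\|^2}{\sigma^2},\qquad \frac{|S_n'(\alpha(n))|}{S_n(\alpha(n))}\to\infty .$$

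## 4. Curvature Analysis

Fix $n$ and omit it from the notation for the moment. The expected L-curve is $(X,Y)=(\log R,\log S)$. By (3.4), its velocity is

$$(X',Y')=\frac{|S'|}{S}\,(\alpha Q,\,-1)=V\,(\sin\theta,\,-\cos\theta),\qquad \theta=\arctan(\alpha Q).$$

Here $\theta$ is the angle between the tangent and the downward vertical, and $V$ is the speed. Since $X'>0>Y'$,

$$|S'|/S\ \le\ V\ \le\ X'-Y'=-(\log Q)'. \tag{4.1}$$

The signed curvature, defined as in [7], is the rate of turning per unit length:

$$\kappa=\frac{X'Y''-X''Y'}{(X'^2+Y'^2)^{3/2}}=\frac{\theta'}{V}.$$

Because $Q$ decreases, $\theta'=(Q+\alpha Q')/(1+\alpha^2Q^2)\le Q$. Hence

$$\kappa\le Q/V. \tag{4.2}$$

Suppose now that $\kappa$ attains its maximum over an interval $[a,b]$ at $a$. Then $\kappa\le Q(a)/V(a)$ on the whole interval, and (4.1) gives

$$\theta(b)-\theta(a)=\int_a^b\kappa V\,d\alpha\ \le\ \frac{Q(a)}{V(a)}\int_a^bV\,d\alpha\ \le\ \frac{Q(a)}{V(a)}\log\frac{Q(a)}{Q(b)} .$$

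Since $\theta(a)\le aQ(a)$, we have shown

**Lemma 2.** If $0<a\le b$ and $\kappa(\alpha)\le\kappa(a)$ for all $\alpha\in[a,b]$, then

$$\arctan\big(bQ(b)\big)\ \le\ Q(a)\left(a+\frac1{V(a)}\log\frac{Q(a)}{Q(b)}\right). \tag{4.3}$$

Let $\alpha(n)$ be a maximizer of $\kappa_n$, and suppose that $e_n\to0$ along a subsequence. Fix $b>0$, for instance $b=1$. By Lemma 1, eventually $\alpha(n)\le b$ on this subsequence, so (4.3) holds with $a=\alpha(n)$. By (3.6), $Q_n(b)$ stays away from zero, and hence so does the left side of (4.3). On the right side, Lemma 1 and (4.1) show that $a\to0$, that $V_n(a)\to\infty$, and that $Q_n(a)$ is bounded. The logarithm is then nonnegative and bounded, so the right side tends to zero. This contradiction establishes

**Theorem 1.** Let Assumptions A and B hold, with $\sigma>0$ fixed. If $\alpha(n)$ maximizes the curvature of the expected L-curve for each large $n$, then

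$$\liminf_{n\to\infty}\mathcal E\|f_{\alpha(n),n}-f^*\|^2>0 .$$

In particular, the L-curve method is not convergent under Assumptions 1–5 of [7].

Two variants of the corner are covered as well. First, maximality was used only on $[\alpha(n),b]$. The search may thus be restricted to any intervals whose right endpoints stay above a fixed $b>0$. Second, one may maximize $|\kappa|$ instead of $\kappa$. By (4.1), $|Q'|=Q(X'-Y')\le\sqrt2\,QV$, so $|\kappa|\le Q(1/V+\sqrt2\,\alpha)$. Then (4.3) holds with $1/V(a)+\sqrt2\,a$ in place of $1/V(a)$, and this quantity also tends to zero.

## 5. The Computed L-curve

In practice the curve is drawn from a single data vector, without expectations. This case is examined numerically in [7]. Since Lemma 2 concerns one curve at a time, our argument applies to it with few changes.

Let the $\epsilon_n$ be standard Gaussian vectors on a common probability space, with arbitrary dependence between different $n$. Put $\hat\epsilon_{jn}=\epsilon_n^Tu_{jn}$. The variables $\|\epsilon_n\|_n^2/n-1$ and $\hat\epsilon_{jn}/\sqrt n$ have fourth moments of order $n^{-2}$. By the Borel–Cantelli lemma, with probability one they tend to zero, the latter for every fixed $j$. Fix such a realization, and set $r_{jn}=\hat z_{jn}/(s_{jn}\hat f_{jn})$. By Assumption B and (2.2),

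$$|r_{jn}-1|\le\frac{\sigma|\hat\epsilon_{jn}|}{\sqrt{c_0n}\,\lambda_{jn}}\to0\quad\text{for each fixed } j. \tag{5.1}$$

Remove the expectations from the definitions of $w_{jn}$, $S_n$, $R_n$ and $e_n$. The inequality in (3.2) becomes $w_{jn}\ge c_0r_{jn}^2\lambda_{jn}^2$. Thus $w_{1n}>0$ for large $n$, and (3.3), (3.4) and Lemma 2 remain valid for such $n$. The other estimates change as follows.

- The lower bound for $S_n(b)$ acquires the factor $r_{1n}^2$, and $R_n(b)\le\|z_n\|_n^2/n$ is still bounded. So (3.6) holds.
- In (3.7), $\sigma$ is replaced by $\sigma\|\epsilon_n\|_n/\sqrt n$, which tends to $\sigma$.
- The bound (3.8) becomes $e_n^2\ge c_0\lambda_{jn}(1-r_{jn}\phi_{jn})^2$. By (5.1), $e_n\to0$ still forces $\phi_{jn}\to1$ for each fixed $j$.
- The lower bound in (3.5) becomes $2c_0\sum_jr_{jn}^2\phi_{jn}^3$, which then still tends to infinity.

Lemma 1 therefore holds for this realization, and the contradiction in Section 4 follows as before. As the realization was fixed first, $\alpha(n)$ may depend on the data. We obtain

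**Theorem 2.** Let Assumptions A and B hold, with $\sigma>0$ fixed and $\epsilon_n$ standard Gaussian. With probability one, every sequence $\alpha(n)$ of curvature maximizers of the computed L-curves satisfies

$$\liminf_{n\to\infty}\|f_{\alpha(n),n}-f^*\|>0 .$$

If the maximizers are selected measurably, Fatou's lemma shows that the mean square error also has a positive lower limit.

## 6. Conclusions

Vogel's theorem follows from a comparison of turning angle with arc length on a single L-curve. A convergent parameter would be a point of vanishing curvature, yet the curve must turn through a definite angle within a bounded distance of that point. The proof needs only Assumptions A and B, and for Gaussian noise it applies to the computed curve as well as the expected one. Roughness is used throughout, and no claim is made about solutions which violate Assumption B.
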